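# Learning Separable Context-Free Grammars by Substitution Alone

Claude

*Autonomous unpublished manuscript*

The central theorem of Adriaans (1999) says that a shallow, separable, lexically unambiguous context-free grammar can be learned in polynomial time from a characteristic sample and membership queries. I give a short proof in which the rules are read directly off the answers to the queries. It needs no clustering, no cleaning or shortening of rules, and no shallowness. The proof covers the whole class of grammars, with characteristic samples in Adriaans's general sense of positive and negative examples. When characteristic expressions are single words, positive examples suffice. He also has a narrower notion of sample, which only requires a shortest sentence for every rule. Under that reading the theorem is false, and I give counterexamples.

## 1 Introduction

A traveller who has picked up the sentence "I want tea" asks a native speaker whether "I want green tea" is also correct. It is, and from then on she says "green tea" wherever she could say "tea". Usually this is a gamble. It is safe if "tea" has only one type and the frame "I want ..." accepts just the expressions of that type. She need not even know which of her frames is the reliable one, provided she tries them all. Under suitable conditions, replacing one word by two in this way generates the entire language.

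The result to be proved is Theorem 1.4 of Adriaans (1999). Numbers of the form 1.x refer to that paper throughout. The theorem concerns a shallow, lexically unambiguous grammar in Chomsky normal form with context and expression separability. From membership queries and a characteristic sample of $m$ examples of at most $n$ words, a weakly equivalent grammar is to be built in time polynomial in $m$ and $n$. Three notions of sample occur in his paper, and they fare differently.

- **Positive and negative examples from which a procedure builds the grammar** (Definitions 1.5 and 1.7). I prove the theorem for every grammar in the class and describe the sample explicitly (Theorem 1(b)).
- **Sentences displaying every word and a characteristic context for every nonterminal**, as his proof assumes. Every such sample works when characteristic expressions are single words (Theorem 1(a)). This is what the notation of Definitions 1.9 and 1.10 prescribes, although his routines allow longer expressions. With two-word expressions the claim fails (Theorem 4(ii)).
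- **A shortest sentence for every rule** (Definition 1.12). The claim fails even for single words (Theorem 4(i)).

The closest earlier work is on distributional learning, surveyed by Kanazawa (2023). Shirakawa and Yokomori (1993) use contexts as nonterminals and, like Angluin (1987), remove wrong rules by counterexamples. Clark (2010) and Yoshinaka (2011) learn in the limit from positive data and membership queries. My two routines are minimal forms of what Yoshinaka calls the primal and the dual construction. Naming a nonterminal by a word of its own is the anchoring idea, which Clark and Fijalkow (2020) apply to probabilistic grammars.

The query learners just cited revise their hypotheses, and their proofs must show that the revisions stop. The proofs below need no such stage. In part (a) no wrong rule is ever adopted. In part (b), whose two inductions are the standard ones, the examples that refute wrong rules create no new candidate rules. I have not found part (a) or the counterexamples in the literature.

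## 2 The Algorithm: A Simple Example

Take the grammar

$$\begin{aligned}
\sigma&\to N\,V, & N&\to J\,N\mid \textsf{dogs}\mid\textsf{cats}, & V&\to T\,N\mid\textsf{sleep},\\
J&\to J\,J\mid\textsf{old}, & T&\to T\,J\mid\textsf{chase},
\end{aligned}$$

and the sample *old dogs sleep*, *cats chase dogs*. The learner cuts a gap □ in these sentences in all possible ways and asks which words and pairs of words fill it. Five of the resulting rows are:

| context | words | pairs |
|---|---|---|
| □ | none | dogs sleep, cats sleep |
| □ sleep | dogs, cats | old dogs, old cats |
| cats □ | sleep | chase dogs, chase cats |
| □ dogs sleep | old | old old |
| cats □ dogs | chase | chase old |

The learner starts from the two-word sentences and lets a pair replace a word if the pair fills every gap that the word fills. For example:

*dogs sleep* ⇒ *dogs chase cats* ⇒ *old dogs chase cats* ⇒ *old dogs chase old cats*.

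These replacements generate exactly the target language.

## 3 A syntactic learning algorithm

### 3.1 Context-free grammars and their semantics

Let $G=\langle N,\Sigma,P,\sigma\rangle$ be in Chomsky normal form, with rules $A\to BC$ and $A\to a$. Members of $\Sigma$ are *words*, and members of $L=L(G)$ are *sentences*. Two grammars are *weakly equivalent* if they have the same sentences. A *membership query* writes out a string and asks whether it is a sentence.

A *context* $\kappa$ is a string of words with one gap $\square$, and $\kappa(x)$ is the result of putting $x$ in the gap. Write

$$[A]=\{x\in\Sigma^+ : A\Rightarrow^* x\},\qquad [\kappa]=\{x\in\Sigma^+:\kappa(x)\in L\}.$$

The members of $[A]$ have *type* $A$, and $\kappa$ *accepts* the members of $[\kappa]$. In particular $[\square]=[\sigma]=L$.

### 3.2 Additional constraints and definitions

**Definition 1.** A context $\kappa$ is *characteristic* for $A$ if $[\kappa]=[A]\neq\emptyset$. A string is a *characteristic expression* for $A$ if $A$ is its only type. The grammar has *context separability* if every nonterminal has a characteristic context, and *expression separability* if every nonterminal has a characteristic expression. It is *lexically unambiguous* if every word has exactly one type.

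These are Definitions 1.9–1.11. As in Adriaans's proof, a characteristic context accepts all expressions of its type and no others.

**Definition 2.** A *sample* is a finite set of sentences (positive examples) and non-sentences (negative examples). Its *expressions* are the nonempty substrings of its examples. Its *contexts* arise by replacing a nonempty substring of a *positive* example by $\square$. A set of sentences is *covering* if every word occurs in it and its contexts include a characteristic context for every nonterminal.

A sample as in Definition 1.12 becomes covering when the $|N|$ sentences promised by context separability are added. The learner is never told which contexts are characteristic.

A sample is *characteristic* for $G$, with respect to a routine fixed in advance, if the routine turns it into a grammar weakly equivalent to $G$ with the help of membership queries. The central theorem says which samples have this property.

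**Theorem 1.** *The routines* Words *and* Contexts *below run in time polynomial in $m$ and $n$ on every sample of $m$ examples of at most $n$ words. Let $G$ be a lexically unambiguous grammar in Chomsky normal form with context and expression separability, and let $S$ be any finite covering set of its sentences.*

*(a) If every nonterminal occurring on a right-hand side has a one-word characteristic expression, then $S$ is characteristic with respect to* Words.

*(b) In all cases, $S$ becomes characteristic with respect to* Contexts *when at most one suitable negative example is added for each triple of its contexts.*

### 3.3 The algorithm

Below, $a,b,c$ range over the words of the sample, $x,y$ over its expressions, and $\kappa,\lambda,\mu$ over its contexts. All conditions are decided by membership queries.

```
Routine: Words
Output:  start symbol σ′, a nonterminal ⟨a⟩ for each word a, and the rules
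  σ′  → a         if a is a sentence
  σ′  → ⟨b⟩⟨c⟩    if bc is a sentence
  ⟨a⟩ → a
  ⟨a⟩ → ⟨b⟩⟨c⟩    if every κ that accepts a accepts bc

Routine: Contexts
Output:  the contexts as nonterminals, start symbol □, and the rules
  κ → a           if κ accepts a
  κ → λ μ         if κ accepts xy whenever λ accepts x and μ accepts y
```

Theorem 1 is the conjunction of the next two statements.

**Theorem 2.** *Both routines run in time polynomial in $m$ and $n$.*

*Proof.* There are at most $mn^2$ words, at most $mn^2$ expressions and at most $mn^2$ contexts. Each routine has at most five nested loops over these sets, and each query has at most $3n$ words. ∎

**Theorem 3.** *In both parts of Theorem 1 the output $G'$ satisfies $L(G')=L$.*

*Proof of (a).* Let the word $a$ have type $A$. By lexical unambiguity, every occurrence of $a$ in a parse tree comes from the rule $A\to a$. Hence

> (∗) replacing an occurrence of $a$ in a sentence by a member of $[A]$ gives a sentence.

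$L(G')\subseteq L$. Suppose that $\langle a\rangle\to\langle b\rangle\langle c\rangle$ is adopted. Some context of $S$ is characteristic for $A$. It accepts $a$, so it accepts $bc$, and therefore $bc\in[A]$. Now ignore the brackets in a derivation of $G'$. The first step produces a sentence, and by (∗) every later step turns a sentence into a sentence.

$L\subseteq L(G')$. One-word sentences have their own rules. For a sentence $a_1\cdots a_r$ with $r\ge2$, we show $\sigma'\Rightarrow^*\langle a_1\rangle\cdots\langle a_r\rangle$ by induction on $r$. For $r=2$ this is a rule. For $r>2$, take a lowest binary node of a parse tree. It spans two words $bc$ and is not the root, so its label is the type of some word $a$. Replacing this occurrence of $bc$ by $a$ gives a shorter sentence, whose bracketed form is derivable by induction. By (∗) the rule $\langle a\rangle\to\langle b\rangle\langle c\rangle$ is adopted, and it completes the derivation.

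*Proof of (b).* For contexts $\kappa,\lambda,\mu$ of $S$, call $\kappa\to\lambda\mu$ *valid* if $[\lambda][\mu]\subseteq[\kappa]$. For each invalid rule choose $x\in[\lambda]$ and $y\in[\mu]$ with $xy\notin[\kappa]$, and add the negative example $\kappa(xy)$. This makes $x$ and $y$ expressions of the sample and adds no context. The binary rules adopted are therefore exactly the valid ones.

$L(G')\subseteq L$. By validity and induction on derivations, $\kappa\Rightarrow^*z$ implies $z\in[\kappa]$ for every string of words $z$. Take $\kappa=\square$.

$L\subseteq L(G')$. For each $A$ choose a context $\kappa_A$ of $S$ with $[\kappa_A]=[A]$, taking $\kappa_\sigma=\square$. A rule $A\to a$ of $G$ gives $a\in[\kappa_A]$, and a rule $A\to BC$ gives $[\kappa_B][\kappa_C]\subseteq[\kappa_A]$. So replacing each $A$ by $\kappa_A$ turns derivations of $G$ into derivations of $G'$. ∎

### 3.4 Shallowness is not needed

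The third clause of Definition 1.7 makes the existence of a polynomial construction part of the meaning of "shallow". The proof above uses neither that clause nor the others. The argument for (b) also makes no use of expression separability or lexical unambiguity.

## 4 Complexity bounds

The proof of Theorem 1 is complete. This section shows that the remaining readings of Adriaans's theorem are false. The method is to find two small grammars that differ only on very long strings, as in de la Higuera (1997). Repeated doubling and cycles of prime length are standard ways to produce such strings.

**Theorem 4.** *Consider shallow, lexically unambiguous grammars in Chomsky normal form with context and expression separability, and positive samples containing, for every rule, a shortest sentence that uses it. No algorithm with membership queries always finds a weakly equivalent grammar in time polynomial in $m$ and $n$. This remains so under either one of the following promises.*

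*(i) Every nonterminal has a one-word characteristic expression.*

*(ii) For every nonterminal, the sample contains a characteristic expression of at most two words inside a characteristic context. In particular, the sample is covering.*

*Proof.* For each promise and each $k\ge2$ we build two grammars $G^-$ and $G^+$ of size polynomial in $k$. In them $\sigma$ never occurs on a right-hand side. Unless stated otherwise, every nonterminal $Y$ has one lexical rule $Y\to y$, with a word $y$ of its own. This word is a characteristic expression. The word of $\sigma$ is $s$.

To *frame* a nonterminal $Y\ne\sigma$ is to add new nonterminals $E_Y,F_Y$, with words $e_Y,f_Y$, and the rules

$$\sigma\to E_Y\,Y\mid F_Y\,E_Y.$$

The contexts $e_Y\square$, $f_Y\square$ and $\square e_Y$ are then characteristic for $Y$, $E_Y$ and $F_Y$ respectively. The context $\square$ is characteristic for $\sigma$. We frame every nonterminal displayed below except $\sigma$ and $U$, so separability has to be checked only for $U$.

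*The pair for (i).* Put $D_0=T$. The grammar $G^-$ has the rules

$$\sigma\to CB\mid TU,\qquad U\to TU,\qquad C\to D_iB\quad(0\le i\le k),$$
$$D_i\to D_jD_l\quad(0\le j,l<i\le k).$$

The grammar $G^+$ has $U\to BB$ in addition.

By induction on $i$, the members of $[D_i]$ have at most $2^i$ words and include $t^j$ for $2\le j\le2^i$. The extra rule contributes the sentences $t^jbb$ with $j\ge1$. Hence

$$L(G^+)\setminus L(G^-)=\{t^jbb: j>2^k\}.$$

We have $[U]=t^*u$ in $G^-$ and $[U]=t^*\{u,bb\}$ in $G^+$. A sentence beginning with $t^{2^k+1}$ must come from $\sigma\to TU$. Thus $t^{2^k+1}\square$ is characteristic for $U$ in both grammars.

*The pair for (ii).* Let $p$ range over the first $k$ primes, which are $O(k\log k)$ by Chebyshev's bound, and let $i$ range over the residues modulo $p$. The grammar $G^-$ has the rules

$$\sigma\to ZB,\qquad Z\to AW,\qquad W\to TW,$$
$$Q_{p,1}\to AT,\qquad Q_{p,i+1}\to Q_{p,i}T,\qquad \sigma\to Q_{p,i}B\ \text{ for } i\neq0.$$

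The grammar $G^+$ also has a nonterminal $U$, without a word, and the rules

$$\sigma\to AU,\qquad U\to TU\mid TB\mid WB.$$

Thus $[U]=t^+b\cup t^*wb$. Let $\Pi\ge2^k$ be the product of the primes. The sentences of $G^-$ that begin with $a$ are the members of $at^*wb$ and the strings $at^jb$ with $\Pi\nmid j$. Hence

$$L(G^+)\setminus L(G^-)=\{at^jb: j\ge1,\ \Pi\mid j\},$$

and $a\square$ is characteristic for $U$ in $G^+$. The string $wb$ has type $U$ only, since $[B]=\{b\}$, no sentence begins with $w$, and no other nonterminal produces a $b$.

*The common sample.* In each pair $L(G^-)\subsetneq L(G^+)$, and the languages differ only on strings of more than $2^k$ words. Let $S$ be their common set of sentences of at most four words. Then $n=4$ and $m$ is polynomial in $k$.

Every rule of either grammar is used in a member of $S$. For the frames and the rules of framed nonterminals, take $f_Ye_Y$, $e_Yy$ and, for $Y\to Y_1Y_2$, the sentence $e_Yy_1y_2$. The remaining rules are used in

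- $s,\ cb,\ tu,\ ttu,\ tbb$ for (i);
- $s,\ zb,\ q_{p,i}b\ (i\ne0),\ atb,\ atwb$ for (ii).

So $S$ contains a shortest sentence for every rule. Promise (i) holds for the first pair by construction. Promise (ii) holds for the second because $S$ contains $s$, $e_Yy$, $f_Ye_Y$ and $awb$.

*Shallowness.* Each grammar has description length at least $k$ and polynomial in $k$. The sample has polynomially many members, each describable in $O(\log k)$ bits. For each of the four families, a fixed program reads $k$ off $S$ and prints the grammar in polynomial time. These are the three clauses of Definition 1.7.[^1]

*The contradiction.* For large $k$, an algorithm running on $S$ in time polynomial in $m$ and $n$ cannot write a query of more than $2^k$ words. It therefore receives the same answers for $G^-$ and $G^+$ and returns the same grammar. That grammar is wrong for at least one of them. ∎

[^1]: Stricter readings of that definition make no difference. If one program must witness shallowness for both grammars, let the witnessing sample of $G^+$ contain an extra five-word sentence. If description length means Kolmogorov complexity, add to both grammars a new framed nonterminal $H$ and $k$ new words, whose types, $\sigma$ or $H$, spell an incompressible string of $k$ bits. These bits can be read off $S$, and the rest of the proof is unchanged.

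The examples locate two gaps in the proof of Theorem 1.6. First, a sample that illustrates every rule need not contain the characteristic contexts, as (i) shows. Second, a rule that passes a substitution test need not be valid. In (ii), the context $a\square$ and the expression $wb$ behave alike in $G^-$ and $G^+$ on all short strings. Yet the rule $U\to TU$ that they suggest overgenerates for $G^-$.

## 5 Conclusion

Once the sample is specified correctly, Adriaans's theorem needs one substitution test per candidate rule and two short inductions. A covering sample suffices when the nonterminals have words of their own. For the full class, polynomially many negative examples complete it.

Those negative examples count towards $m$ and $n$, and they may be long. Theorem 4 shows that shallowness and separability do not make short queries sufficient. For this reason I make no claim that such a sample can be drawn quickly under simple distributions, which is a separate part of Adriaans's paper.
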